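# Spectral Change Point Estimation by a Chord Inequality: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chan proposed a method for locating breaks in the spectrum of a high-dimensional time series, with error bounds for its projection directions and its change points. We give a short, self-contained analysis of the method. Localization follows from one deterministic inequality, which compares the concave CUSUM weight with a chord. The projection bound follows from a one-step contraction. We also show by two counterexamples that the main consistency theorem is false as printed. We prove its full conclusion, with the same rate and probability, after adding one safeguard against each counterexample.

**Key words:** CUSUM, localization rate, sparse projection, truncated power method, wild binary segmentation.

## 1. Introduction

A long multivariate recording seldom keeps the same dynamics throughout, and a break may involve only a few series and a few frequencies. Zhang and Chan (2025), ZC below, search for such breaks through a CUSUM tensor of block spectra. They project it on a sparse direction at each frequency, add the thresholded results as in Cho and Fryzlewicz (2015), and apply wild binary segmentation (Fryzlewicz, 2014). Their Theorem 1 bounds the error of the direction. Their main result, Theorem 2, asserts that the number of breaks is recovered and that each is located at a nearly optimal rate.

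The hard step in such theorems is localization on an interval containing several breaks. The usual argument goes back to Venkatraman (1992). One describes the shape of the noiseless CUSUM, bounds its decay away from a change point, and compares that decay with the increments of the noise. It was developed by Fryzlewicz (2014), Cho and Fryzlewicz (2015) and Wang and Samworth (2018), and sharpened by Wang et al. (2020, 2021), whose analysis is the closest to ours. We take from these papers the induction over segments, the isolating intervals and the restriction on interval length.

We replace the localization argument by a single observation: a split that maximizes a CUSUM also has a large CUSUM on subintervals around it. Between consecutive change points there is only noise, so the maximizer must be close to one of them. We need neither the shape of the noiseless CUSUM nor a separate bound on noise increments. The inequality is a quantitative form of the fact that optimal splits lie on the convex hull of the partial sums, which Romano et al. (2023) use for computation. We have not seen this form elsewhere.

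For the direction we follow the contraction scheme of Yuan and Zhang (2013). We avoid their eigenvector perturbation step, and handle truncation by a version of an inequality of Shen and Li (2018), which we reprove. The only results we import are the Hanson–Wright inequality and Bernstein's inequality for trigonometric polynomials.

We fall short of the literal statement of ZC's Theorem 2, because that statement is false. The hard threshold can pull the maximizer away from a change point, and a small scaling factor can cause a break to be detected twice. We therefore maximize once more with the active frequencies held fixed, and put a floor under the scaling factor. Neither safeguard can be omitted. ZC's supplement, which contains their proofs and the constant in their starting condition, was not available to us. We use an explicit starting condition of our own.

Sections 2 and 3 describe the model and the method. Section 4 states the theorems, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the appended Supplementary Material.

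### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\mathbf A\|_{\max}=\max_{i,j}|\mathbf A_{ij}|$. For unit vectors $x,x'$ that are $k$-sparse (have at most $k$ nonzero entries),
$$|x'^{\top}\mathbf Ax|\le k\|\mathbf A\|_{\max}.\tag{1.1}$$
The outer product is $\circ$, and $\times_i$ contracts a tensor with a vector along mode $i$. We put $\mathrm{Norm}(x)=x/\|x\|$. The vector $\mathrm{Trun}(x,k)$ keeps the $k$ entries of $x$ of largest modulus, and $x_{\mathbb S}$ keeps those indexed by $\mathbb S$. An interval $(s,e]$ is the set $\{s+1,\dots,e\}$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants. These may depend on the constants in the assumptions and tuning choices, but never on $c_2$ or $c_4$ of Theorem 2.

## 2. Main problem

We observe the $p$-dimensional series
$$\mathbf X_n=\sum_{m\ge0}\tilde{\mathbf A}(v_q,m)\mathbf Y_{n-m},\qquad v_{q-1}<n/N\le v_q,$$
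where $0=v_0<\dots<v_{Q+1}=1$. Let $\mathbf\Gamma_q(m)$ be the autocovariances on segment $q$. The co-spectra and their increments are
$$\mathbf f_q(\omega)=\mathrm{Re}\sum_m\mathbf\Gamma_q(m)e^{-\mathrm i\omega m},\qquad \mathbf g_q(\omega)=\mathbf f_{q+1}(\omega)-\mathbf f_q(\omega).$$
Let $\lambda_q(\omega)$ be the largest modulus of an eigenvalue of $\mathbf g_q(\omega)$, with unit eigenvector $\gamma_q(\omega)$. Let $\Delta\lambda_q(\omega)$ be the gap to the second largest modulus. Assumptions 1–5 are those of ZC.

**Assumption 1.** For some $h>2$, uniformly in $q$ and $m$,
$$\max_i\|\tilde{\mathbf A}_{i,}(v_q,m)\|\lesssim(1+m)^{-h},\qquad \Big(\sum_i\|\tilde{\mathbf A}_{,i}(v_q,m)\|_\infty^2\Big)^{1/2}\lesssim(1+m)^{-h},$$
where the subscripts select rows and columns respectively.

**Assumption 2.** Each $q\le Q$ has a nonempty set $\mathbb F_q$ of frequencies at which $\lambda_q(\omega)>\underline\lambda>0$, $\Delta\lambda_q(\omega)>\underline{\Delta\lambda}>0$, and $\gamma_q(\omega)$ is $k_0$-sparse, with $k_0<p$. For all segments and frequencies, the maximum of $x^\top\mathbf f_q(\omega)x$ over $k_0$-sparse unit vectors is $\asymp k_0$.

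## 3. Methodology

### 3.1. Block spectra and their CUSUM

Cut the sample into $B=\lfloor N/L\rfloor$ blocks of length $L$. On this scale the change points are $u_q=\lceil v_qB\rceil$. For block $l$ let
$$\hat{\mathbf f}_l(\omega)=\mathrm{Re}\sum_{|m|\le R}K(m/R)\,\hat{\mathbf\Sigma}_l(m)e^{-\mathrm i\omega m},\qquad 1\le R<L,$$
where $\hat{\mathbf\Sigma}_l(m)$ is the within-block sample autocovariance with divisor $L$. The kernel is Bartlett's, or any even kernel with $|K(x)-1|\lesssim|x|$. We omit a factor $1/(2\pi)$, which cancels from ZC's statistic.

For a scalar or matrix sequence $y$ and integers $a<t<b$, let
$$\mathcal C_{a,t,b}(y)=\sqrt H\,\big(\bar y_{(t,b]}-\bar y_{(a,t]}\big),\qquad H=\frac{(t-a)(b-t)}{b-a},$$
where bars denote averages. Note that $H\le\min(t-a,b-t)\le2H$. Given a trimming width $\nu$, a split $t$ of $(s,e]$ is *admissible* if $s+\nu<t\le e-\nu$.

### 3.2. Projection by tensor decomposition

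**Algorithm 1 (ZC's Algorithm 1).** Fix $k_0\le k\le p$. Let $\mathcal G$ be the tensor with slices $\mathcal C_{s,t,e}(\hat{\mathbf f}(\omega))$ for $s+\nu<t<e-\nu$. Start from a $k$-sparse unit vector $x$, which may depend on the data, and repeat:

1. *Outer step.* Set $\hat\alpha=\mathrm{Norm}(\mathcal G\times_1x\times_2x)$ and $\mathbf D=\mathcal G\times_3\hat\alpha$.
2. *Inner steps.* Iterate $x\leftarrow\mathrm{Norm}(\mathrm{Trun}(\mathbf Dx,k))$.

Return $\hat\gamma_{s,e}(\omega)=x$.

ZC run both loops to convergence. We allow any schedule with at least $C\sqrt k\log N$ inner steps in total, for a large constant $C$, and our bounds pass to limits. An undefined update leaves $x$ unchanged.

### 3.3. Change point estimation

Let $\Omega$ be a finite set of frequencies. On $(s,e]$ write $\hat\gamma=\hat\gamma_{s,e}(\omega)$. ZC's scaling factor $\hat\sigma$ is the average of $\hat\gamma^\top\hat{\mathbf f}_l(\omega)\hat\gamma$ over $(s,e]$. Our first safeguard is a *floor*: for a fixed $c_0>0$, we use the projected series
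$$y_l^\omega=\frac{\hat\gamma^\top\hat{\mathbf f}_l(\omega)\hat\gamma}{\max(\hat\sigma,\,c_0k)},\qquad l\in(s,e].\tag{3.1}$$
A frequency is *active* at a split $t$ if $|\mathcal C_{s,t,e}(y^\omega)|>\tau$. The *score* of the split is the sum of $|\mathcal C_{s,t,e}(y^\omega)|$ over the active $\omega\in\Omega$.

**Algorithm 2.** Draw $J$ intervals of at least two blocks, independently and uniformly. Starting with the segment $(0,B]$, do the following.

1. The candidates are the current segment and the drawn intervals inside it. Find a candidate $(s',e']$ and an admissible split of largest score. Stop on this segment if no score is positive.
2. *Relocation.* Let $\mathbb A$ be the set of frequencies active at that split. Let $\hat u$ maximize $\sum_{\omega\in\mathbb A}|\mathcal C_{s',t,e'}(y^\omega)|$ over admissible $t$, keeping the split of step 1 if it is a maximizer.
3. Record $\hat u$ and recurse on the two parts of the segment.

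Relocation is the second safeguard. Without it and the floor, this is ZC's Algorithm 3.

## 4. Theoretical properties

Put $\ell=\log(Np)$ and $\phi=(\ell/N)^{1/3}$.

**Assumption 3.** The $\mathbf Y_n$ are independent standard Gaussian vectors.

**Assumption 4.** $v_q-v_{q-1}\ge\delta$ for every segment.

**Assumption 5.** For a large constant $c$: (i) $\delta\ge c\phi^3$; (ii) $\delta^{5/6}\underline{\Delta\lambda}\ge ck_0\sqrt\phi$; (iii) $c(N\delta/\ell)^{1/3}\le L\le N\delta$.

As in ZC, $R\asymp(N\delta/\ell)^{1/3}$ and $\nu\asymp R\ell/L$. Since $\nu$ counts slices, it is a positive integer.

Let $r=k_0/k$ and fix $c_1\in(0,1/2)$. For $\omega\in\mathbb F_q$, suppressing $q$ and $\omega$, ZC's condition on $k$ is
$$(1+2\sqrt r+2r)\eta^2<1,\qquad \eta=\frac{\lambda-(1-c_1)\Delta\lambda}{\lambda-c_1\Delta\lambda}.\tag{4.1}$$
Our condition on the starting vector $x$ is
$$|\gamma^\top x|\ge\theta,\qquad \theta^2=\max\Big\{\frac{\eta}{1+\eta},\ \frac{(\sqrt r+r)\eta^2}{1-\eta^2}\Big\}.\tag{4.2}$$
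Under (4.1) both terms are below $1/2$, so any start within $45^\circ$ of $\pm\gamma$ qualifies.

**Theorem 1.** *Let Assumptions 1–5 hold with $Q=1$. Let $\omega\in\mathbb F_1$ satisfy (4.1) and (4.2). For any fixed $c_3>3$, with probability at least $1-(Np)^{-c_3}$,*
$$\sqrt{1-|\gamma_1(\omega)^\top\hat\gamma_{0,B}(\omega)|}\lesssim\frac{(2k+k_0)\phi}{\delta^{5/6}\,\underline{\Delta\lambda}}.$$

This is ZC's bound for their unmodified Algorithm 1.

For detection, $\Omega$ must contain frequencies that change. We make this explicit as
$$1\le|\{\omega\in\Omega:\mathbf g_q(\omega)\ne0\}|\lesssim|\mathbb F_q\cap\Omega|,\qquad q=1,\dots,Q.\tag{4.3}$$
Provided $\Omega$ meets each $\mathbb F_q$, this holds if $|\Omega|$ is bounded. It also holds for any $|\Omega|$ if $\mathbb F_q$ contains all frequencies of $\Omega$ that change at $v_q$.

Fix $c_5\ge2$ and call an interval *short* if its length is at most $c_5\delta B$. Say that $(s,e]$ *isolates* $u_q$ if $u_q-s$ and $e-u_q$ both lie in $[\delta B/4,\,3\delta B/4]$.

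**Theorem 2.** *Let Assumptions 1–5 and (4.3) hold. For each $q$ and $\omega\in\mathbb F_q\cap\Omega$, assume (4.1), and assume (4.2) on the intervals isolating $u_q$. Suppose that all candidates are short, as ZC do, or else skip those that are not. Put $\epsilon=k^2\nu/\underline\lambda^2$ and fix $c_3>3$. There are constants $c_2,c_4$ such that, if*
$$c_2\sqrt\epsilon\le\tau\le c_2^{-1}\sqrt{\delta B}\,\underline\lambda/k,\tag{4.4}$$
*then the ordered output of Algorithm 2 satisfies*
$$\hat Q=Q\qquad\text{and}\qquad\max_q|\hat u_q-u_q|<c_4\epsilon$$
*with probability at least $1-(Np)^{-c_3}-\delta^{-1}\exp(-\delta^2J/9)$.*

ZC's choice $J\ge9\delta^{-2}\log(B/\delta)$ makes the last term at most $1/B$. They write the threshold range with one unspecified constant; (4.4) is the same range up to constants.

The theorem also covers their original algorithm on the event that neither safeguard acts. Relocation never acts when $|\Omega|=1$.

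## 5. Two counterexamples

In both examples $p=2$, $k=k_0=\nu=1$ and $c_1=1/10$. Let $R\to\infty$, and set
$$B=4R^2,\qquad L=4C_*R\lceil\log R\rceil,\qquad N=BL,\qquad J=\lceil9\delta^{-2}\log(B/\delta)\rceil,$$
where $C_*$ is a large fixed integer. Then $R\asymp(N/\ell)^{1/3}$ and $R\ell/L\asymp1$.

The quantities $\delta$, $\underline\lambda$ and $\underline{\Delta\lambda}$ will be constant, so $\epsilon\asymp1$ and all intervals are short. Assumptions 1–5, (4.1) and (4.3) will hold for large $R$. Any $\tau\asymp B^{1/4}$ then lies in the threshold range, whatever its constants. Algorithm 1 starts at the exact eigenvector on every interval containing a change, so the value of ZC's starting constant is immaterial.

**Example 1.** Let $v_1=1/2$, $v_2=3/4$ and $\delta=1/4$. Put $\vartheta=B^{-1/4}$ and fix a small $\beta>0$. The second coordinate is zero. The first is $a_qY_n+b_qY_{n-1}$, with spectra $(a_q\pm b_q)^2$ on the three segments equal to
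$$(1,\ 2+\beta,\ 2-\beta)\ \text{ at }\omega=0,\qquad(1,\ 1-\vartheta+\beta,\ 1-\vartheta-\beta)\ \text{ at }\omega=\pi.$$
The spectrum is affine in $\cos\omega$, so both jumps exceed $\beta/2$ in modulus at every frequency. Take $\Omega=\{0,\pi\}$ and $\tau=\sqrt B\,\vartheta/(2-\vartheta)+B^{1/8}$.

**Proposition 1.** *In Example 1, with probability tending to one, ZC's algorithm records a point farther than $\sqrt B$ from both change points. Adding only a floor with $c_0\le1/2$ does not change this.*

**Example 2.** Let $u=B/2$, $v_1=(u-1/4)/B$ and $\delta=1/3$. Put $\mathbf X_n=(Y_n,0)^\top$ up to the change and $\mathbf X_n=(0,2Y_n)^\top$ after it. Then $\mathbf g_1=\mathrm{diag}(-1,4)$ and $\gamma_1=(0,1)^\top$. Take $\Omega=\{0\}$ and $\tau=B^{1/4}$. Start at $(1,0)^\top$ on intervals to the left of block $u$, and at $\gamma_1$ on all others.

**Proposition 2.** *In Example 2, for every constant $C$, the probability that ZC's algorithm gives $\hat Q=1$ and $|\hat u_1-u|\le C$ tends to zero. Adding only relocation does not change this.*

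## 6. Discussion

The localization argument uses only that $\hat u$ maximizes the CUSUM of one scalar sequence, whose weights may depend on the data. Relocation restores this property, which a hard-thresholded sum lacks. Replacing the sum over frequencies by a maximum also restores it. In that version $|\mathbb A|=1$, and the same proof needs only $\mathbb F_q\cap\Omega\ne\emptyset$ in place of (4.3).

The counterexamples are built to defeat a uniform guarantee and do not contradict ZC's simulations. The floor $c_0k$ matches the scale of their threshold range, but it is conservative for large $k$. We have not determined how far it can be lowered when the spectra are well conditioned.

## Supplementary Material

Write $W=\delta B$. The choices of $R$ and $\nu$, with Assumption 5(i), give
$$\nu/W\asymp R^{-2},\qquad 1\le\nu<W/8.\tag{S.1}$$
Consecutive $u_q$ are more than $W-1$ apart, so a short interval contains $O(1)$ change points.

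### S.1. The noise event

Let $\mathbf F_q(\omega)$ be the mean of $\hat{\mathbf f}_l(\omega)$ for a block inside segment $q$. Put $\mathbf Z_l=\hat{\mathbf f}_l-\mathbf F_q$ for $u_{q-1}<l\le u_q$.

**Lemma 1.** *We have $\|\mathbf f_q\|_{\max}\lesssim1$ and $\|\mathbf F_q-\mathbf f_q\|_{\max}\lesssim1/R$. With probability at least $1-(Np)^{-c_3}$, for all $\omega$ and all intervals $(a,b]$ that are short or contain at most one change point,*
$$\Big\|\sum_{l\in(a,b]}\mathbf Z_l(\omega)\Big\|_{\max}\lesssim\sqrt{(b-a)\nu}+\nu.\tag{S.2}$$
*Consequently, on these intervals,*
$$\|\mathcal C_{a,t,b}(\mathbf Z(\omega))\|_{\max}\lesssim\sqrt\nu\qquad\text{if }t-a\ge\nu\text{ and }b-t\ge\nu.\tag{S.3}$$

*Proof.* By Assumption 1 and Cauchy–Schwarz, $|\mathrm{Cov}(\mathbf X_{in},\mathbf X_{jn'})|\lesssim(1+|n-n'|)^{-h}$, also across change points. So $\mathbf f_q$ and all $\mathbb E\hat{\mathbf f}_l$ have bounded entries. The weight of $\mathbf\Gamma_q(m)$ in $\mathbf F_q$ differs from $1$ by $O(|m|/R)$. This gives the bias bound, since $h>2$.

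Only blocks $u_q$ and $u_q+1$ can have $\mathbb E\mathbf Z_l\neq0$. Hence the sum in (S.2) has mean $O(1)$, and it remains to bound its centred version.

Its $(i,j)$ entry is $V^\top\mathbf MV-\mathbb EV^\top\mathbf MV$, where $V$ stacks series $i$ and $j$. Bounding row sums gives $\|\mathrm{Cov}\,V\|\lesssim1$. The matrix $\mathbf M$ has at most $(b-a)L$ nonzero rows. Each row and column has at most $2R+1$ nonzero entries, all $O(1/L)$. So $\|\mathbf M\|\lesssim R/L$ and $\|\mathbf M\|_F^2\lesssim(b-a)R/L$.

For a centred Gaussian $V$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, with probability at least $1-2e^{-z}$,
$$|V^\top\mathbf MV-\mathbb EV^\top\mathbf MV|\lesssim\|\mathrm{Cov}\,V\|\,\big(\|\mathbf M\|_F\sqrt z+\|\mathbf M\|z\big).$$
Take $z$ to be a large multiple of $\ell$. A union bound over entries, intervals and $7R$ equally spaced frequencies gives the required bound on that grid.

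Each entry is a trigonometric polynomial $P$ of degree at most $R$. Bernstein's inequality $\sup|P'|\le R\sup|P|$ shows that $\sup|P|$ is at most twice the maximum on the grid. This proves (S.2). Applying it to $(a,t]$ and $(t,b]$ gives (S.3). ∎

From now on we work on this event.

### S.2. Proof of Theorem 1

Write $\eta_0=1-\Delta\lambda/\lambda$. From (4.1) and (4.2),
$$\eta\ge\eta_0+c_1\frac{\Delta\lambda}{\lambda}\ge c_1,\qquad \frac{c_1}2\le\theta^2\le\frac12,\qquad\frac{\Delta\lambda}\lambda\ge1-\eta\gtrsim\sqrt r.\tag{S.4}$$

**Lemma 2.** *Run Algorithm 1 on $\mathcal G=\mathbf g\circ\alpha+\mathcal E$, where $\|\alpha\|=1$ and $\mathbf g=\mathbf g_q(\omega)$ with $\omega\in\mathbb F_q$. Assume (4.1), (4.2), and $\|\mathcal E\times_1x'\times_2x\|\le\xi$ for all $2k$-sparse unit vectors $x,x'$. Then*
$$\sin\angle(\hat\gamma,\gamma)\lesssim\xi/\Delta\lambda+1/N.$$

*Proof.* Scale so that $\lambda=1$. We may assume that $\xi/\Delta\lambda$ is below a small constant, since otherwise the claim is trivial. Suppose the current $x$ makes an angle $\psi\in[0,\pi/2]$ with $\pm\gamma$, where $\cos\psi\ge\theta$.

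*Outer step.* By the first term in (4.2) and by (S.4),
$$|x^\top\mathbf gx|\ge\cos^2\psi-\eta_0\sin^2\psi\ge\frac{\eta-\eta_0}{1+\eta}\ge3\xi.$$
So $|\hat\alpha^\top\alpha|\ge1/2$. Thus $\mathbf D$ is a nonzero multiple of $\mathbf g+\mathbf E$, where the bilinear form of $\mathbf E$ is at most $2\xi$ in modulus on $2k$-sparse unit vectors.

*Inner step.* Let $\beta\mathbf gx$ be the orthogonal projection of $\gamma$ on the line through $\mathbf gx$. Then $0<|\beta|\le1/\theta$. Since $\mathbf g$ multiplies the tangent of the angle by at most $\eta_0$,
$$\|\beta\mathbf gx-\gamma\|\le\frac{\eta_0\sin\psi}{(\cos^2\psi+\eta_0^2\sin^2\psi)^{1/2}}.$$
Put $z=\beta(\mathbf g+\mathbf E)x$. Let $\mathbb K$ index its $k$ retained entries and let $\mathbb S$ be the support of $\gamma$. Set $P_1=\|(z-\gamma)_{\mathbb K}\|$ and $P_2=\|(z-\gamma)_{\mathbb S\setminus\mathbb K}\|$. As $|\mathbb K\cup\mathbb S|\le2k$,
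$$(P_1^2+P_2^2)^{1/2}\le\|\beta\mathbf gx-\gamma\|+2\xi/\theta.$$
Retained entries dominate discarded ones, and $|\mathbb S\setminus\mathbb K|\le r|\mathbb K\setminus\mathbb S|$. Hence $\|z_{\mathbb S\setminus\mathbb K}\|\le\sqrt r\|z_{\mathbb K\setminus\mathbb S}\|\le\sqrt rP_1$, and
$$\|z_{\mathbb K}-\gamma\|^2\le P_1^2+(\sqrt rP_1+P_2)^2\le\rho^2(P_1^2+P_2^2),\qquad\rho^2=1+\sqrt r+r\le3.$$
The next iterate is a multiple of $z_{\mathbb K}$, so its angle $\psi^+$ satisfies
$$\sin\psi^+\le\|z_{\mathbb K}-\gamma\|\le\mu\sin\psi+4\xi/\theta,\qquad\mu=\rho\,(\eta_0^{-2}\cos^2\psi+\sin^2\psi)^{-1/2},$$
with $\mu=0$ if $\eta_0=0$.

The second term in (4.2) gives $\rho^2\le\eta^{-2}\cos^2\psi+\sin^2\psi$. Therefore
$$\mu^{-2}\ge1+\theta^2(\eta_0^{-2}-\eta^{-2})/3\ge1+c_1^2\Delta\lambda/6,$$
and $\mu\le1-c\Delta\lambda$ for a constant $c>0$.

Since $\xi/\Delta\lambda$ is small and $1-\theta^2\ge1/2$, we get $\|z_{\mathbb K}-\gamma\|\le(1-\theta^2)^{1/2}$. So $z_{\mathbb K}\neq0$, $\cos\psi^+\ge\theta$, and the argument repeats. After $m$ inner steps the sine is at most $(1-c\Delta\lambda)^m+O(\xi/\Delta\lambda)$. By (S.4), the first term is at most $1/N$ once $m\ge C\sqrt k\log N$. ∎

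Now let $(s,e]$ have length $n$ and contain only the change point $u_q$, at distance at least $W/4$ from both ends. The input to Algorithm 1 is $(\mathbf F_{q+1}-\mathbf F_q)\circ\alpha'$ plus noise, where $\alpha'$ is the trimmed CUSUM vector of a unit step at $u_q$.

By symmetry, suppose $m=u_q-s\le n/2$. For $m/2\le t-s\le m$,
$$\alpha'_t=(e-u_q)\sqrt{\frac{t-s}{n(e-t)}}\ge\sqrt{m/8},$$
so $\|\alpha'\|\gtrsim W$. Dividing the tensor by $\|\alpha'\|$ does not affect the iterates. By (1.1), Lemma 1 and (S.1), Lemma 2 then applies with
$$\xi\lesssim k/R+k\sqrt{n\nu}/W\lesssim k\sqrt{n\nu}/W.$$
The term $1/N$ is absorbed because $\Delta\lambda_q\le\lambda_q\lesssim k_0$. Thus, under (4.1) and (4.2),
$$\sin\angle\big(\hat\gamma_{s,e}(\omega),\gamma_q(\omega)\big)\lesssim\frac{k\sqrt{n\nu}}{W\,\Delta\lambda_q(\omega)}.\tag{S.5}$$
For Theorem 1 take $n=B$, and use $\sqrt{B\nu}/W\asymp\phi\,\delta^{-5/6}$ and $1-\cos\psi\le\sin^2\psi$. ∎

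### S.3. The chord inequality

**Lemma 3.** *Let $y$ be any real sequence on $(0,n]$. Suppose $t$ maximizes $\mathcal C_{0,t,n}(y)$ over some set of splits, with value $M\ge0$. Let $a<t<b$, where each of $a,b$ lies in that set or in $\{0,n\}$. Then*
$$\mathcal C_{a,t,b}(y)\ge\varrho M\sqrt{H/n},\qquad H=\frac{(t-a)(b-t)}{b-a},$$
*where $\varrho=1$ if $a=0$ or $b=n$, and $\varrho=(b-a)/n$ otherwise.*

*Proof.* Let $P(j)=j\,\bar y_{(0,n]}-\sum_{l\le j}y_l$ and $w(j)=\sqrt{j(n-j)/n}$, so that $\mathcal C_{0,j,n}(y)=P(j)/w(j)$. Then $P\le Mw$ at $a$ and $b$, and $P=Mw$ at $t$. Let $\bar P$ and $\bar w$ be the values at $t$ of the chords of $P$ and $w$ over $[a,b]$. We obtain
$$\sqrt H\,\mathcal C_{a,t,b}(y)=P(t)-\bar P\ge M\,(w(t)-\bar w).$$
By Jensen's inequality, $\bar w^2$ is at most the chord value of the quadratic $w^2$, which is $w(t)^2-H(b-a)/n$. If $a=0$, then $\bar w^2=(t/b)^2w(b)^2=w(t)^2-H$, and the case $b=n$ is symmetric. So $w(t)^2-\bar w^2\ge\varrho H$ in every case. Finally, $w(t)+\bar w\le\sqrt n$. ∎

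### S.4. Proof of Theorem 2

Put $\kappa=\underline\lambda/k\lesssim r\le1$. Then $\epsilon=\nu/\kappa^2\gtrsim\nu$, and (4.4) gives
$$c_2^4\,\epsilon\le\kappa^2W.\tag{S.6}$$
The constant $c_4\ge1$ is fixed in Step 3, independently of $c_2$. We take $c_2$ large in terms of $c_4$. In particular, $c_4\epsilon+1\le W/4$.

At least $(W/3)^2$ of the fewer than $B^2$ intervals isolate a given $u_q$, and $Q\le1/\delta$. So every change point is isolated by a drawn interval, except with probability at most $\delta^{-1}\exp(-\delta^2J/9)$. Assume this from now on. Isolating intervals are short.

A CUSUM is an inner product with a unit vector orthogonal to constants. So a unit step at $u\in(a,b)$ contributes at most $\sqrt{\min(u-a,b-u)}$ to $|\mathcal C_{a,t,b}|$. By (1.1), (3.1) and Lemma 1, $y^\omega$ is a bounded step sequence plus noise obeying (S.3). If $\mathbf g_q(\omega)=0$, its jump at $u_q$ is $O(1/R)$ and contributes $O(\sqrt W/R)=O(\sqrt\nu)$. Hence, inside any short candidate and for $t-a,\,b-t\ge\nu$,
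$$|\mathcal C_{a,t,b}(y^\omega)|\lesssim\sqrt\nu+\sum_{q:\ a<u_q<b,\ \mathbf g_q(\omega)\ne0}\sqrt{\min(u_q-a,\,b-u_q)},\tag{S.7}$$
$$|\mathcal C_{a,t,b}(y^\omega)|\lesssim\sqrt{\min(t-a,\,b-t)}.\tag{S.8}$$
These bounds hold whatever direction Algorithm 1 returns.

Consider a segment $(s,e]$ with $|s-u_q|\le c_4\epsilon$ and $|e-u_{q'}|\le c_4\epsilon$, where $0\le q<q'\le Q+1$. Call $u_i$ *pending* if $q<i<q'$. We show that the algorithm stops if nothing is pending, and otherwise records a point at distance less than $c_4\epsilon$ from a pending change point. Both new segments then have the same form. The theorem follows by induction on $q'-q$, applied to $(0,B]$.

*Step 1: active frequencies.* A change point inside a candidate is either pending or within $c_4\epsilon$ of one of its ends. Since $\sqrt\nu+\sqrt{c_4\epsilon}$ is a small fraction of $\tau$, (S.7) shows that an active $\omega$ has $\mathbf g_i(\omega)\ne0$ for some pending $u_i$ in that candidate.

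If nothing is pending, the algorithm therefore stops. Otherwise let $m$ be the largest value of $|\mathbb F_i\cap\Omega|$ over pending $u_i$. A short candidate contains $O(1)$ change points, so (4.3) gives $|\mathbb A|\lesssim m$.

*Step 2: the largest score.* Take a pending $u_i$ attaining $m$. A drawn interval isolating it lies in $(s,e]$, and $u_i$ is admissible there. For $\omega\in\mathbb F_i\cap\Omega$, (S.4)–(S.6) give
$$\sin\angle(\hat\gamma,\gamma_i)\lesssim\frac{\underline\lambda\sqrt{\epsilon/W}}{\Delta\lambda_i}\lesssim\frac{\kappa}{c_2^2\sqrt r}\lesssim c_2^{-2}.$$
So the sine is at most $1/2$, and $|\hat\gamma^\top\mathbf g_i\hat\gamma|\ge\underline\lambda/2$.

The denominator in (3.1) is $\asymp k$ by (S.2). Thus the CUSUM of $y^\omega$ at $u_i$ has modulus at least $c\kappa\sqrt W-O(\sqrt\nu)\gtrsim\kappa\sqrt W$, which exceeds $\tau$. The largest score is therefore $\gtrsim m\kappa\sqrt W$.

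*Step 3: localization.* On the selected candidate $(s',e']$ put
$$y=\frac1{|\mathbb A|}\sum_{\omega\in\mathbb A}\mathrm{sign}\big(\mathcal C_{s',\hat u,e'}(y^\omega)\big)\,y^\omega.$$
By relocation and the triangle inequality, $\hat u$ maximizes $\mathcal C_{s',t,e'}(y)$ over admissible $t$. By Steps 1 and 2, the maximum is $M\gtrsim\kappa\sqrt W$.

Let $a$ be the last admissible change point at or before $\hat u$, or $s'$ if there is none. Define $b$ likewise on the right, and put $d=\min(\hat u-a,\,b-\hat u)$. Any change point strictly between $a$ and $b$ is inadmissible, so it is within $\nu$ of $a$ or $b$. Also $\varrho\gtrsim1$ in Lemma 3, because either $a$ or $b$ is an endpoint, or $b-a>W-1$.

If $d\ge\nu$, Lemma 3 and (S.7) give
$$\kappa\sqrt d\ \lesssim\ \mathcal C_{a,\hat u,b}(y)\ \lesssim\ \sqrt\nu.$$
So $d\lesssim\epsilon$, and this also holds if $d<\nu$. Fix $c_4$ so that $d<c_4\epsilon$.

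By (S.8), the distance from $\hat u$ to $\{s',e'\}$ is $\gtrsim M^2\gtrsim\kappa^2W$. By (S.6) it exceeds $2c_4\epsilon$. The nearer of $a$ and $b$ is therefore a change point in $(s+c_4\epsilon,\,e-c_4\epsilon)$, so it is pending. ∎

### S.5. Proofs for the counterexamples

*Proof of Proposition 1.* Since $J\asymp\log B$, with probability tending to one every drawn interval has left endpoint and length at least $B^{7/8}$. On these intervals and on $(0,B]$, Lemma 1 shows that the floor does not act. It also shows that the normalized CUSUM at $(xB,yB,zB)$ has modulus
$$\sqrt B\,\chi_\omega(x,y,z)+O(1).$$
Here $\chi_\omega$ is the absolute CUSUM of the true spectrum on $[0,1]$, divided by its average over $(x,z]$. Indeed, on $n$ blocks the numerator is $O(\sqrt n)$ with error $O(1)$, and the denominator has error $O(n^{-1/2})$.

Put $d=x+|y-\tfrac12|+(1-z)$, and let $\chi$ be $\chi_0$ with $\beta=0$. It vanishes unless $a=\tfrac12-x$ and $b=z-\tfrac12$ are positive. In that case it peaks at $y=\tfrac12$, with nonzero one-sided slopes, and
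$$\chi(x,\tfrac12,z)^{-2}=\frac4a+\frac1b-\frac1{a+b}.$$
Both partial derivatives of the right side are negative. So $\chi$ has its unique maximum $1/3$ at $d=0$ and decays linearly nearby. By compactness, $\chi\le1/3-cd$ everywhere, for some $c>0$.

The step function with levels $(0,1,-1)$ has zero mean and zero CUSUM at $d=0$, so both are $O(d)$ in general. Hence $\chi_0=\chi+O(\beta d)$ and $\chi_\pi=O(\vartheta+\beta d)$. For small $\beta$,
$$\chi_0+\chi_\pi\le1/3-cd/2+O(\vartheta).$$
The midpoint of $(0,B]$ scores at least $\sqrt B/3-O(1)$, so the selected split has $d=O(\vartheta)$. This rules out the drawn intervals, and all splits within $\sqrt B$ of $u_2$.

On $(0,B]$, at $y=\tfrac12+\zeta$ with $\zeta$ small, we have $\chi_0=1/3+O(|\zeta|)$ and $\chi_\pi=\vartheta/(2-\vartheta)+O(|\zeta|)$. For $\zeta>0$,
$$\chi_\pi=\frac{\vartheta/4+\zeta(\beta-\vartheta/2)}{(1-\vartheta/2)\sqrt{1/4-\zeta^2}}\ge\frac{\vartheta}{2-\vartheta}+\beta\zeta.$$
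If $|\zeta|\le B^{-1/2}$, the frequency $\pi$ is inactive and the score is $\sqrt B/3+O(1)$. At a positive $\zeta\asymp B^{-1/3}$ it is active, because $\beta B^{1/6}\gg B^{1/8}$. The score there is at least $\sqrt B/3-O(B^{1/6})+\tau$, which is larger since $\tau\asymp B^{1/4}$. So no split within $\sqrt B$ of $u_1$ is selected. ∎

*Proof of Proposition 2.* Apply the Hanson–Wright bound in Lemma 1 to single blocks. For large $C_*$, with probability tending to one, every $\hat{\mathbf f}_l$ is entrywise within $0.01$ of its mean. The means are $\mathrm{diag}(1,0)$, $\mathrm{diag}(3/4,1)$ and $\mathrm{diag}(0,4)$ for $l<u$, $l=u$ and $l>u$. The $(2,2)$ entry $y_l$ is exactly zero for $l<u$, and the $(1,2)$ entry is exactly zero for $l\ne u$.

With probability tending to one, no drawn interval has an endpoint within $B^{3/4}$ of $u$. On these events, suppose the first recorded point satisfies $|\hat u-u|\le C$. We show that a second point is recorded.

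Write $\mathcal G_{ij}$ for the fibres of the CUSUM tensor. Algorithm 1 stays at $\gamma_1$ whenever $\|\mathcal G_{12}\|<\|\mathcal G_{22}\|$, since then $|\mathbf D_{12}|<\mathbf D_{22}$. The indicator of one block has CUSUM at most $H^{-1/2}$ in modulus. Summing squares gives $\|\mathcal G_{12}\|\le0.02\sqrt{\log B}$ on every interval.

The selected interval $(s,e]$ extends at least $B^{3/4}$ on both sides of $u$. So $\|\mathcal G_{22}\|\gtrsim B^{3/8}$, and its direction is $\gamma_1$. Put $m=e-u$ and $S=\sum_{u<l\le e}y_l\ge3.99m$. Then $0<y_u\le S/(3m)$. For $t<u$,
$$\mathcal C_{s,u,e}(y)^2-\mathcal C_{s,t,e}(y)^2\ge\frac{S^2}m-\frac{(S+y_u)^2}{m+1}>0.$$
Hence $\hat u\ge u$.

The left segment $(0,n]$, with $n=\hat u$, is a candidate in the next call. Its total $S'=\sum_{l\le n}y_l$ is at least $0.99$, and
$$\mathcal C_{0,t,n}(y)=S'\sqrt{\frac{t}{n(n-t)}}\qquad\text{for }t<u.$$
Summing squares over $n/2\le t\le u-2$ gives $\|\mathcal G_{22}\|\ge0.5\sqrt{\log B}$. The direction is again $\gamma_1$, and $\hat\sigma=S'/n$. At the admissible split $t=u-1$, the normalized CUSUM is $\sqrt{nt/(n-t)}\asymp B$, which exceeds $\tau$. So $\hat Q\ge2$. Relocation has no effect because $|\Omega|=1$. ∎
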